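# Convergence of the conjugate gradient method to saddle points in feedforward neural network training

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deterministic convergence theorems for conjugate gradient learning show that the weights approach a stationary point of the error function. We ask whether this point can be a strict saddle when the initial weights are random. For the Polak–Ribière–Polyak (PRP) method the answer depends on the learning rate. If the error is twice continuously differentiable with Hessian bounded by $L$, a constant rate at most $1/(16L)$ avoids strict saddles almost surely. In contrast, we construct quadratics and constant rates slightly below $2/L$ for which the method converges to a nondegenerate saddle with probability arbitrarily close to one. The same happens, with strictly decreasing error, under Armijo backtracking with reduction factor $0.4$ and a suitable trial step. Near the saddle both examples survive small perturbations, and both occur in a network with one logistic hidden neuron.

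*Keywords:* Conjugate gradient, PRP, saddle point, learning rate, feedforward neural networks

## 1. Introduction

Conjugate gradient methods train a network at nearly the cost per step of steepest descent. The PRP method (Polak & Ribière, 1969; Polyak, 1969) is one of the classical choices. With exact line search it need not approach a stationary point (Powell, 1984), which led to the practice of replacing negative conjugate coefficients by zero (Gilbert & Nocedal, 1992). A small constant learning rate also restores convergence (Dai, 2011).

Wang, Wu, & Zurada (2011) studied batch PRP learning with a constant rate, called BCG, for three-layer networks. For bounded weights and a small rate, they showed that the error decreases and its gradient tends to zero. Under a further condition on the stationary set, the weights converge. Their theorem does not say what kind of stationary point is reached.

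For many other methods this is well understood. Steepest descent with a constant rate below $1/L$ almost never converges to a strict saddle (Lee et al., 2016; Panageas & Piliouras, 2017). Under a nondegeneracy condition this extends to rates below $2/L$ (Schaeffer & McCalla, 2019). Similar theorems cover coordinate, mirror and proximal methods (Lee et al., 2019), the heavy ball method (O'Neill & Wright, 2019), and steepest descent with a modified Armijo rule (Muşat & Boumal, 2025). Failures are known in the presence of constraints (Nouiehed, Lee, & Razaviyayn, 2018) or sampling noise (Ziyin et al., 2022).

The avoidance proofs linearize the iteration at the saddle. This cannot be done for PRP, because its coefficient has the form $0/0$ there. We show that the conclusion itself can fail. Our contributions are as follows.

A) BCG avoids strict saddles when $\eta L\le 1/16$.

The error only needs to be twice continuously differentiable, and the saddles may be degenerate or non-isolated. The first direction is the usual negative gradient, so only the initial weights are random.

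B) For suitable rates just below $2/L$, BCG is attracted to a nondegenerate saddle.

On a quadratic, the basin can contain a cone of any prescribed aperture. Steepest descent with any positive rates reaches the same saddle only from a line.

C) A line search that decreases the error at every step does not prevent this.

We obtain the same conclusion for Armijo backtracking with factor $0.4$ and a suitable trial step. Every direction in the example is a descent direction. To our knowledge, B) and C) are the first examples in which a classical nonlinear conjugate gradient method with positive steps converges to a strict saddle from an open set.

Section 2 describes the algorithms. Section 3 states the results, Section 4 proves them, and Section 5 concludes.

## 2. Algorithms

### 2.1. The PRP method

Given samples $\{x^j,O^j\}_{j=0}^{J-1}$, a three-layer network with hidden activation $\varphi$ and output activation $f$ has the error

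$$E(w)=\frac12\sum_{j=0}^{J-1}\Big(O^j-f\Big(\sum_{i=1}^n u_i\,\varphi(v_i\cdot x^j)\Big)\Big)^2, \tag{1}$$

where $w\in\mathbb R^\ell$ collects the weights $u_i$ and $v_i$. Our theorems concern a general function $E$ on $\mathbb R^\ell$, and Corollary 3.4 returns to (1).

Write $g^m=\nabla E(w^m)$. The PRP method starts with $d^0=-g^0$ and sets

$$w^{m+1}=w^m+\alpha_md^m,\qquad d^{m+1}=-g^{m+1}+\beta_{m+1}d^m, \tag{2}$$

$$\beta_{m+1}=\frac{g^{m+1}\cdot(g^{m+1}-g^m)}{\|g^m\|^2}. \tag{3}$$

If the gradient vanishes, the weights remain fixed from then on.

### 2.2. BCG and LCG

BCG uses a constant rate $\alpha_m=\eta>0$.

The line search version, which we call LCG, has parameters $\eta>0$ and $\theta,\sigma\in(0,1)$. It takes for $\alpha_m$ the first number $\alpha$ in the list $\eta,\eta\theta,\eta\theta^2,\dots$ that satisfies Armijo's condition

$$E(w^m+\alpha d^m)\le E(w^m)+\sigma\alpha\,g^m\cdot d^m. \tag{4}$$

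Any convention may be used when $g^m\cdot d^m\ge0$, since this never occurs in our example.

## 3. Main Results

A *strict saddle* is a stationary point at which the Hessian has a negative eigenvalue. For $h=(h_1,h_\perp)\in\mathbb R\times\mathbb R^{\ell-1}$ and $0<\mu<1$, put

$$A_\mu=\operatorname{diag}(1,-\mu,\dots,-\mu),\qquad E_\mu(h)=\tfrac12\,h\cdot A_\mu h,$$

$$\mathcal C_R=\{h:\ h_1\ne0,\ \|h_\perp\|\le R|h_1|\}.$$

We use two assumptions.

(A1) $E$ is $C^2$ on an open convex set $\Omega$, and $\|\nabla^2E\|\le L$ there.

(A2) $\nabla E(w^*)=0$, and on some ball centered at $w^*$ the function $E$ is $C^2$ with $\|\nabla^2E-A_\mu\|\le\varepsilon$, where $0<\varepsilon<\mu$.

Under (A2), $w^*$ is a nondegenerate strict saddle.

**Theorem 3.1.** *Assume (A1) and $0<\eta L\le1/16$. The set of $w^0$ whose BCG sequence stays in $\Omega$ and converges to a strict saddle in $\Omega$ has Lebesgue measure zero.*

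**Theorem 3.2.** *For every $\ell\ge2$ and $R>0$ there are $\mu\in(0,1)$, $\eta_0\in(1.99,2)$ and $\varepsilon\in(0,\mu)$ such that BCG with $|\eta-\eta_0|\le\varepsilon$ has the following properties.*

*a. On $E_\mu$, it converges linearly to the saddle $0$ from every $w^0\in\mathcal C_R$.*

*b. On every $E$ satisfying (A2), it converges linearly to $w^*$ from every $w^0\in w^*+\mathcal C_R$ sufficiently close to $w^*$.*

*Moreover, for some $R>0$ one can take $\mu>1/100$.*

**Theorem 3.3.** *Let $\theta=0.4$ and $0<\sigma\le0.01$. For every $\ell\ge2$ and $R>0$ there are $\mu\in(0,1)$, $\eta_0>1$ and $\varepsilon\in(0,\mu)$ such that statements a and b hold for LCG with $|\eta-\eta_0|\le\varepsilon$. Along all these sequences,*

$$g^m\cdot d^m<0,\qquad E(w^{m+1})<E(w^m),\qquad m=0,1,\dots$$

**Corollary 3.4.** *The following hold for BCG, and for LCG with $\theta,\sigma$ as in Theorem 3.3.*

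*a. For every $\ell\ge2$ and $\delta>0$ there are $\mu$ and $\eta$ for which a standard Gaussian $w^0$ leads to the saddle of $E_\mu$ with probability at least $1-\delta$. For BCG one can take $\eta<2=2/\|A_\mu\|$.*

*b. There is a network (1) with one input, one logistic hidden neuron, linear output and three samples such that, for an open interval of $\eta$, a nonempty open set of initial weights leads to a strict saddle.*

Three remarks clarify the scope of these results.

(I). The rates in Theorem 3.2 lie outside the range of Wang, Wu, & Zurada (2011), whose condition implies $\eta L<2/9$. On quadratics, BCG avoids strict saddles almost surely whenever $\eta L\le1/4$ (Section 4.2).

(II). Negative coefficients are essential. On quadratics, no method of the form (2) with $\alpha_m>0$ and $\beta_m\ge0$ reaches a strict saddle from a set of positive measure (Section 4.2). This gives a further reason to truncate the PRP coefficient at zero.

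(III). Our constructions have $\mu\to0$ as $R\to\infty$, and the intervals of rates are narrow. The last sentence of Theorem 3.2 shows that attraction itself does not require nearly vanishing negative curvature.

## 4. Proofs

Section 4.1 proves avoidance. Section 4.2 gives a criterion for attraction, which Sections 4.3 and 4.4 verify for BCG and LCG. Section 4.5 proves the corollary.

### 4.1. Saddle Avoidance for BCG

Replacing $E$ by $\eta E$, we may assume $\eta=1$ and $L\le1/16$. Extend $\nabla E$ to $\overline\Omega$ and compose it with the projection onto $\overline\Omega$. This gives a $1/16$-Lipschitz field $g$ on $\mathbb R^\ell$, and we run BCG with this field. Sequences that stay in $\Omega$ are unchanged.

**Lemma 4.1.** *There are $1/3$-Lipschitz maps $F_m:\mathbb R^\ell\to\mathbb R^\ell$ with $\|F_m\|\le1.08\|g\|$ such that $d^m=F_m(w^m)$ for every $w^0$.*

PROOF. Take $F_0=-g$, and suppose $F_m$ is constructed. Then $I+F_m$ is a bijection with a $3/2$-Lipschitz inverse. Given $w$, let $w_-$ be its preimage and put

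$$g_-=g(w_-),\qquad d_-=F_m(w_-),\qquad y=g(w)-g_-.$$

Since $\|y\|\le0.0675\|g_-\|$, the vectors $g(w)$ and $g_-$ vanish together. Set $F_{m+1}(w)=0$ in that case, and otherwise

$$F_{m+1}(w)=-g(w)+\beta d_-,\qquad \beta=\frac{(g_-+y)\cdot y}{\|g_-\|^2}.$$

As in Lemma 4.2 of Wang, Wu, & Zurada (2011), $\|\beta d_-\|\le 0.0675\cdot1.08\,\|g(w)\|$. This proves the size bound.

Bi-Lipschitz maps preserve null sets, so the chain rule holds almost everywhere on $\{g\ne0\}$. Let a dot denote differentiation with respect to $w$ in a direction $h$. The gradients of $\beta$ with respect to $y$ and $g_-$ are $(g_-+2y)/\|g_-\|^2$ and $(y-2\beta g_-)/\|g_-\|^2$. Because reflections preserve length, $\|y-2\beta g_-\|\le\|y\|+2\|y\|^2/\|g_-\|$. Hence

$$\|\dot F_{m+1}+\dot g\|\le0.08\|\dot d_-\|+1.25\|\dot y\|+0.09\|\dot g_-\|. \tag{5}$$

For $\|h\|=1$, the norms of $\dot g,\dot d_-,\dot y,\dot g_-$ are at most $1/16$, $1/2$, $2.5/16$ and $1.5/16$. Thus $\|\dot F_{m+1}\|<1/3$. The map $F_{m+1}$ is continuous, is locally Lipschitz on $\{g\ne0\}$, and vanishes elsewhere. It is therefore $1/3$-Lipschitz. □

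**Lemma 4.2.** *Let $w^*\in\Omega$ be stationary, let $A=\nabla^2E(w^*)$, and let $\epsilon>0$. There is a ball $B$ centered at $w^*$ such that, for all $m$ and all $w,w+h\in\overline B$,*

$$\|F_m(w+h)-F_m(w)+Ah\|\le\tfrac12\|Ah\|+\epsilon\|h\|. \tag{6}$$

PROOF. Let $\omega=\epsilon/20$. Choose a ball $B_0\subset\Omega$ centered at $w^*$ on which $\|\nabla^2E-A\|\le\omega$. Let $B_j$ be this ball shrunk by the factor $(2/3)^j$, and put $\epsilon_j=2^{-j}+10\omega$. We show by induction on $j$ that, for all $m$ and almost everywhere in $B_j$,

$$\|\dot F_m+Ah\|\le\tfrac12\|Ah\|+\epsilon_j\|h\|\quad\text{for all }h. \tag{7}$$

This is clear for $j=0$ and for $m=0$. It also holds almost everywhere on $\{g=0\}$, where $\dot F_m=\dot g=0$.

Consider $F_{m+1}$ at $w\in B_{j+1}$ with $g(w)\ne0$. Since $I+F_m$ fixes $w^*$, we have $w_-\in B_j$. Apply (7) at $w_-$ in the direction $\dot w_-=h-\dot d_-$, whose norm is at most $1.5\|h\|$. This gives

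$$\|\dot d_-\|\le1.5\big(\|Ah\|+\|\dot d_-\|/16+\epsilon_j\|h\|\big),$$

so $\|\dot d_-\|\le1.66(\|Ah\|+\epsilon_j\|h\|)$. Also

$$\|\dot y\|\le\|\dot d_-\|/16+2.5\omega\|h\|,\qquad \|\dot g_-\|\le\|Ah\|+\|\dot d_-\|/16+1.5\omega\|h\|.$$

Substitution in (5) yields

$$\|\dot F_{m+1}+Ah\|\le0.37\|Ah\|+(0.28\epsilon_j+5\omega)\|h\|,$$

which completes the induction. Choose $j$ with $\epsilon_j\le\epsilon$. Integrating (7) along almost every segment in $B_j$, and using continuity, gives (6). □

**Proof of Theorem 3.1.** Let $w^*$ be a strict saddle with Hessian $A$, and let $-\mu$ be the negative eigenvalue closest to zero. Take $B$ from Lemma 4.2 with $\epsilon=\mu/200$, and define

$$V(h)=h\cdot Ah+\frac{\mu}{400}\|h\|^2.$$

We always have $\|Ah\|^2\ge-\mu\,h\cdot Ah$. If $V(h)<0$, it follows that $\|Ah\|^2\ge-\mu V(h)$ and $\|h\|\le20\|Ah\|/\mu$.

Suppose two sequences lie in $\overline B$ at time $m$, and their difference $h$ has $V(h)<0$. By (6), their next difference is $h+e$ with $\|e+Ah\|\le0.6\|Ah\|$. Expanding $V$ gives

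$$V(h+e)-V(h)\le(-0.8+0.16+0.16+0.001)\|Ah\|^2\le0.4\mu V(h).$$

Thus $V$ would tend to $-\infty$ if both sequences stayed in $\overline B$.

Let $S_m$ be the closed set of positions at time $m$ from which the sequence stays in $\overline B$. We have shown that $S_m$ meets each line parallel to an eigenvector for $-\mu$ at most once. By Fubini's theorem it is null. The map $w^0\mapsto w^m$ is bi-Lipschitz, so the corresponding initial weights form a null set.

As in Panageas & Piliouras (2017), countably many of the balls $B$ cover all strict saddles. Taking the union over these balls and over $m$ proves the theorem. □

### 4.2. A Criterion for Attraction

When the first coordinate $s$ of the gradient is nonzero, write

$$g=s(1,p),\qquad d=-s(c,q),\qquad p,q\in\mathbb R^{\ell-1}.$$

We call $(c,p,q)$ the *state*. Initial states have the form $(1,p,p)$.

On $E_\mu$, one step with rate $\alpha$ acts as follows, where $t=\alpha c$ and $r=1-t\ne0$:

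$$s_+=rs,\qquad p_+=\frac{p+\alpha\mu q}{r},\qquad \gamma=\frac{\alpha\mu\,p_+\cdot q-t}{1+\|p\|^2}, \tag{8}$$

$$\beta=r\gamma,\qquad c_+=1+\gamma c,\qquad q_+=p_++\gamma q. \tag{9}$$

On the axis $p=q=0$ this becomes

$$c_{k+1}=1-\alpha_kc_k^2,\qquad\beta_{k+1}=t_k(t_k-1). \tag{10}$$

In general, the transverse components $\xi_k=s_kp_k/s_0$ and $D_k=s_kq_k/s_0$ obey

$$\xi_{k+1}=\xi_k+\alpha_k\mu D_k,\qquad D_{k+1}=\xi_{k+1}+\beta_{k+1}D_k. \tag{11}$$

The recursion (11) also describes the components along an eigenvector with eigenvalue $-\mu<0$ of any quadratic. For almost every $w^0$ we may normalize them so that $\xi_0=D_0=1$. This proves Remarks (I) and (II):

- If all $\beta_k\ge0$, then $\xi_k\ge1$ for all $k$, so the gradient does not tend to zero.
- For BCG with $\eta L\le1/4$, induction gives $\|d^k\|\le2\|g^k\|$ and hence $\beta_k\in[-1/4,3/4]$. Then $D_k/\xi_k$ stays in $[0,4]$, and again $\xi_k\ge1$.

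Our examples first make $D_k$ large, then reverse its sign with a negative coefficient, and finally use it to cancel $\xi_k$.

Fix rates $\alpha_0,\dots,\alpha_{T-1}$. A compact set $\mathcal K$ of states is a *trap* if, from each of its states, the $T$ steps (8)–(9) are defined, end in the interior of $\mathcal K$, and give $|s_T/s_0|<1$.

**Lemma 4.3.** *Suppose the interior of a trap contains $(1,p,p)$ whenever $\|p\|\le\mu R$. Then, for small $\varepsilon$, statements a and b of Theorem 3.2 hold for PRP with the periodic rates $(1+\varepsilon')\alpha_k$, for any $|\varepsilon'|\le\varepsilon$.*

*Suppose also that, on $E_\mu$ and from every state of the trap, the $T$ directions are descent directions and LCG selects the rates $\alpha_k$, with each test (4) passed or failed strictly. Then a and b hold for LCG with any sufficiently close trial step, and all its directions are descent directions.*

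PROOF. Under (A2), a step inside the ball gives $g_+=g+\alpha Hd$, where the mean Hessian $H$ satisfies $\|H-A_\mu\|\le\varepsilon$. The final state and the ratio $s_T/s_0$ depend continuously on the initial state, the rates and these $T$ matrices. By compactness, for small $\varepsilon$ the final state stays in $\mathcal K$ and $|s_T/s_0|\le\varrho<1$. The path length over the $T$ steps is at most $C|s_0|$.

If $w^0=w^*+h$ with $h\in\mathcal C_R$, the initial state has $p=-\mu h_\perp/h_1+O(\varepsilon)$, so it lies in $\mathcal K$. The total path length is at most $C|s_0|/(1-\varrho)$. By induction, the sequence never leaves the ball when $h$ is small. Its gradients decay linearly, and $\|\nabla E(w)\|\ge(\mu-\varepsilon)\|w-w^*\|$ on the ball. This proves b. Statement a follows by scaling.

For LCG, Taylor's formula writes (4) as $\alpha\,d\cdot\tilde Hd\le-2(1-\sigma)\,g\cdot d$ with $\|\tilde H-A_\mu\|\le\varepsilon$. After division by $s^2$, the finitely many strict inequalities persist by the same compactness argument. The trial points also lie in the ball when $h$ is small. □

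### 4.3. Attraction for BCG

For a constant rate, the substitution $z_k=-\eta c_k$ turns (10) into the quadratic family

$$z_0=-\eta,\qquad z_{k+1}=z_k^2-\eta,\qquad r_k=1+z_k,\qquad\beta_{k+1}=z_k(1+z_k). \tag{12}$$

We select a periodic orbit by prescribing its signs. This is a classical device for such maps (Myrberg, 1963; Metropolis, Stein, & Stein, 1973).

Let $N$ be large, and put

$$Q=\big\lceil\sqrt{2N\log_23}+N^{1/4}\big\rceil,\qquad T=N+Q+6.$$

Constants $C$ do not depend on $N$. We write $X\lesssim Y$ for $X\le e^{o(N)}Y$, uniformly in all step indices and states under consideration.

**Lemma 4.4.** *For large $N$ there is $\eta\in(1.99,2)$ whose orbit (12) has the following properties.*

*(i) $z_{T-1}=0$, and $|z_k|\le2$ and $|r_k|\ge2^{-Q}/C$ for all $k$.*

*(ii) The products $\rho_k=r_0\cdots r_{k-1}$ satisfy $1/|\rho_k|\lesssim1$ for $k\le T$, and $\rho_T\to0$ as $N\to\infty$.*

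*(iii) $\beta_1>0$, and $\beta_{k+1}\ge\max\{3,\,6-C4^{k-N}\}$ for $1\le k\le N$. Moreover,*

$$\beta_{N+2}\le-0.19,\quad\beta_{N+3}\ge1.79,\quad\beta_{N+4}\ge4.7,\quad\beta_{N+5}>0,$$

*and $-1/4\le\beta_k\le0.6$ for $N+6\le k\le T$.*

PROOF. For $\eta\in[1.99,2]$, define $z_{T-1}=0$ and work backwards by $z_k=\pm\sqrt{\eta+z_{k+1}}$. The signs of $z_1,\dots,z_{T-2}$ are

$$\underbrace{+\cdots+}_{N}\ -\ -\ +\ +\ \underbrace{-\cdots-}_{Q}.$$

The last $Q$ of these values lie in $[-\sqrt2,-0.75]$. Successively,

$$z_{N+4}\in[0.75,1.12],\quad z_{N+3}\in[1.65,1.77],\quad z_{N+2}\in[-1.942,-1.907],\quad z_{N+1}\in[-0.31,-0.2],$$

and $z_k\in[1.29,2)$ for $1\le k\le N$. All the roots are therefore defined.

The derivatives in $\eta$ satisfy $z_k'=(1+z_{k+1}')/(2z_k)$. Hence $|z_k'|\le2$ for $k\ge N+2$, $|z_k'|\le8$ for all $k\ge1$, and $|z_1'|\le1$.

At $\eta=2$, the double angle formula gives, for some $\phi\in(0,\pi/2)$,

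$$z_k=2\cos(2^{k-N}\phi)\quad(1\le k\le N),\qquad z_{T-1-j}=2\cos\Big(\frac{2\pi}3-\frac\pi6\Big(-\frac12\Big)^j\Big)\quad(0\le j\le Q). \tag{13}$$

The function $\eta^2-\eta-z_1(\eta)$ has derivative greater than $1$, and its value at $2$ lies in $(0,C4^{-N}]$. It thus has a zero $\eta=2-O(4^{-N})$ below $2$. For this $\eta$, our sequence is the orbit (12), and (13) holds with error $O(4^{-N})$.

Consequently $r_k=3-O(4^{k-N})$ for $1\le k\le N$. For $1\le j\le Q$, the number $|r_{T-1-j}|$ is less than $1$ and within constant factors of $2^{-j}$. The six remaining factors are bounded and bounded away from zero. This proves (i). It also gives

$$\log|\rho_T|=N\log3-\tfrac12Q^2\log2+O(Q),$$

which is negative and of order $N^{3/4}$. Since $|\rho_k|\ge|\rho_T|/C$, statement (ii) follows.

As $N\to\infty$ we have $z_{N+5}\to-1$. Hence $z_{N+4},z_{N+3},z_{N+2},z_{N+1},z_N$ tend to

$$1,\qquad\sqrt3,\qquad-1.9318\ldots,\qquad-0.2610\ldots,\qquad1.3186\ldots$$

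The corresponding values of $z(1+z)$ are approximately $2$, $4.732$, $1.800$, $-0.193$ and $3.058$. Together with (13) and the ranges above, this proves (iii). □

Fix this orbit and write $\kappa=\eta\mu$. Let $P(\kappa)$ be the value of $\xi_T$ in the scalar recursion (11), with $\xi_0=D_0=1$ and with the coefficients (12). It is a polynomial, and $P(0)=1$.

**Lemma 4.5.** *For large $N$, the polynomial $P$ has a zero in $(1/50,1/4)$, and its least positive zero satisfies $\kappa\lesssim6^{-N}$.*

PROOF. Where it is defined, the ratio $x_k=\kappa D_k/\xi_k$ satisfies

$$\xi_{k+1}=(1+x_k)\xi_k,\qquad x_{k+1}=\kappa+\beta_{k+1}\frac{x_k}{1+x_k}. \tag{14}$$

If $\kappa=1/4$, all $x_k$ are positive because $\beta_k\ge-1/4$. Thus $P(1/4)>0$. It suffices to show that, for each fixed $b\in(1,6)$ and all large $N$,

$$P(\kappa)<0\quad\text{for } b^{-N}\le\kappa\le1/50.$$

Choose $b'\in(b,6)$. We have $x_1\ge\kappa$. By Lemma 4.4(iii), $x_{k+1}\ge b'x_k$ as long as $x_k$ is below a positive constant and $N-k$ is above a constant, both depending only on $b'$. So $x_k$ reaches the first constant within $N\log b/\log b'+O(1)$ steps. The number of steps that remain before $N$ tends to infinity, and in each of them $x_{k+1}\ge3x_k/(1+x_k)$. The map $x\mapsto3x/(1+x)$ is increasing and attracts all positive numbers to $2$. Hence $x_{N+1}\ge1.9$.

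Put $e_k=\kappa D_k/\xi_{N+2}$. Then $e_{N+1}\ge0.65$. Since $\xi_k$ decreases whenever $D_k<0$, recursion (11) gives in turn

$$e_{N+2}\le0.02-0.19\cdot0.65<-0.103,$$
$$e_{N+3}\le0.02-1.79\cdot0.103<-0.164,$$
$$e_{N+4}\le0.02-4.7\cdot0.164<-0.75.$$

Their sum is less than $-1$. Therefore $\xi_{N+5}<0$ and $D_{N+5}<0$, so $x_{N+5}>0$. The later coefficients lie in $[-1/4,0.6]$, and for these (14) preserves the inequality $x_k\ge-1/3$. Thus $\xi_k$ remains negative up to $k=T$. □

**Lemma 4.6.** *Let $\kappa=\eta\mu$ be the least positive zero of $P$, and let $\nu=5.5^{-N}$. For large $N$, the set*

$$\mathcal K=\{|c-1|\le30^{-N},\ \ \|p\|\le\nu,\ \ \|q-p\|\le6^{-N}\}$$

*is a trap for $T$ steps with the constant rate $\eta$.*

PROOF. Tildes refer to a trajectory starting at $(c,p,q)\in\mathcal K$. We prove by induction that

$$|\tilde z_k-z_k|\le7^{-N},\qquad|\tilde\beta_k-\beta_k|\le7^{-N} \tag{15}$$

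for $k\le T$, the second inequality starting at $k=1$.

Assume (15) up to index $k$. A step of (11) multiplies $\|D\|+\|\xi\|/5$ by at most $6+7^{-N}+1.2\kappa$. So $j\le T$ steps multiply it by at most $2\cdot6^j$. Since $\kappa6^T\lesssim1$, for $j\le k$ we obtain

$$\|\tilde D_j\|\le C6^j\nu,\qquad\kappa\|\tilde D_j\|+\|\tilde\xi_{j+1}\|\lesssim\nu. \tag{16}$$

By (15) and Lemma 4.4(i), $\tilde s_j/\tilde s_0$ is within a factor $2$ of $\rho_j$ for $j\le k+1$. Lemma 4.4(ii) then gives $\|\tilde p_j\|+\|\tilde p_{j+1}\|+\kappa\|\tilde q_j\|\lesssim\nu$ for $j\le k$.

By (8), the value $\tilde\gamma_j$ in step $j$ satisfies $|\tilde\gamma_j-\tilde z_j|\lesssim\nu^2\le30^{-N}$. By (9),

$$\tilde z_{j+1}=\tilde\gamma_j\tilde z_j-\eta,\qquad\tilde\beta_{j+1}=(1+\tilde z_j)\tilde\gamma_j.$$

Each step thus multiplies the error in $z$ by at most $4+7^{-N}$ and adds a term $\lesssim30^{-N}$. At index $k+1$, both errors in (15) are $\lesssim4^N30^{-N}=7.5^{-N}$. This closes the induction.

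Since $z_{T-1}=0$, we have $|\tilde c_{T-1}|+|\tilde\gamma_{T-1}|\lesssim7^{-N}$. Equations (9) and (16) give

$$|\tilde c_T-1|\lesssim49^{-N},\qquad\|\tilde q_T-\tilde p_T\|\lesssim7^{-N}6^N\nu\le6.4^{-N}.$$

To bound $\tilde p_T$, compare with the solution of (11) that has coefficients $\beta_j$ and initial value $(p,p)$. That solution ends with $\xi_T=P(\kappa)p=0$. By the growth bound above, an error of size $e$ inserted in $D_j$ changes $\xi_T$ by at most $C\kappa6^{T-j}e$. The inserted errors are at most $6^{-N}$ for $j=0$ and $C7^{-N}6^j\nu$ for $j\ge1$. Hence $\|\tilde p_T\|\lesssim6^{-N}$.

For large $N$, all three defining inequalities of $\mathcal K$ hold strictly at time $T$. Finally, $|\tilde s_T/\tilde s_0|\le2|\rho_T|<1$. □

**Proof of Theorem 3.2.** In Lemma 4.6 we have $\mu\lesssim6^{-N}$, so $\mu R<\nu$ for large $N$. Lemma 4.3 gives a and b, with $\eta_0$ the rate from Lemma 4.4.

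For the last assertion, fix a large $N$ and use a zero $\kappa\in(1/50,1/4)$ of $P$. Then $1/100<\mu<1$. The $T$-step map on states is smooth near its fixed point $(1,0,0)$, and its derivative there is block diagonal. The $c$-block is $\prod_{k<T}2z_k=0$.

The $(p,q)$-block is $\rho_T^{-1}M$, where $M$ is the transfer matrix of (11). Since $\beta_T=0$, the range of $M$ consists of pairs $(p,p)$. These are annihilated by $M$, because $P(\kappa)=0$. The derivative is therefore nilpotent, so the map is a local contraction in a suitable norm. As $|\rho_T|<1$, a small closed ball in this norm is a trap. Lemma 4.3 applies for some $R>0$. □

### 4.4. Attraction for LCG

Here $\theta=0.4$. For $a\in[0.91,0.912]$ define fifteen rates by

$$(\alpha_0,\dots,\alpha_{14})=a\,\big(1,\ \theta^{-3},\ 1,\ \theta^{-2},\ \theta^{-1},\ \underbrace{\theta^{-2},\dots,\theta^{-2}}_{8},\ \theta^{-1},\ \theta^{-1}\big). \tag{17}$$

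**Lemma 4.7.** *For every $\delta\in[0,0.001]$ there is $a\in[0.91,0.912]$ such that the orbit (10) with $c_0=1$ has $c_{15}=\delta$ and*

$$0.805\le t_k\le1.97,\qquad|1-t_k|\ge0.088,\qquad0\le k\le14. \tag{18}$$

*With its coefficients, the recursion $\bar D_0=1$, $\bar D_k=1+\beta_k\bar D_{k-1}$ gives $\bar D_{15}<-1$.*

PROOF. Compute the first five steps forwards from $c_0=1$. Compute the other ten backwards from $c_{15}=\delta$, using $c_k=\sqrt{(1-c_{k+1})/\alpha_k}$. For all admissible $a$ and $\delta$, direct substitution gives these ranges.

| $k$ | $c_k$ | $t_k=\alpha_kc_k$ |
|---|---|---|
| 0 | 1 | [0.910, 0.912] |
| 1 | [0.088, 0.090] | [1.254, 1.280] |
| 2 | [0.8848, 0.8897] | [0.805, 0.812] |
| 3 | [0.277, 0.288] | [1.57, 1.65] |
| 4 | [0.524, 0.566] | [1.19, 1.30] |
| 5 to 12 | [0.32, 0.35] | [1.862, 1.969] |
| 13 | [0.384, 0.386] | [0.875, 0.879] |
| 14 | [0.6619, 0.6630] | [1.507, 1.510] |

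For $5\le k\le12$ we used $t_k=\sqrt{\alpha_k(1-c_{k+1})}$ and the fact that the backward map sends $[0.32,0.39]$ into $[0.32,0.35]$.

The forward value of $c_5$ is $0.3615\ldots$ at $a=0.91$ and $0.2877\ldots$ at $a=0.912$. The backward value always lies in $[0.32,0.35]$. By continuity the two agree for some $a$, and the table gives (18).

The table also gives $0<\bar D_1<1$, $1<\bar D_2<1.4$, $\bar D_3>0$ and $\bar D_5\ge1$. Next, $\beta_6,\dots,\beta_{13}>1.6$, so $\bar D_{13}>1.6^8>42$. Finally $\beta_{14}<-0.1$ and $\beta_{15}>0.75$, so $\bar D_{14}<-3.2$ and $\bar D_{15}<-1.4$. □

**Proof of Theorem 3.3.** We choose a small $\tau>0$ and then a large integer $K$. Apply Lemma 4.7 with $\delta=\tau\theta^K$, and set

$$\eta_0=a\theta^{-K},\qquad\alpha_{15}=\eta_0,\qquad\mu=\frac1{\eta_0|\bar D_{15}|},\qquad\nu=\eta_0^{-3/4}.$$

Each rate in (17) occurs in the list $\eta_0,\eta_0\theta,\eta_0\theta^2,\dots$. We claim that

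$$\mathcal K=\{|c-1|\le2\tau^2/\eta_0,\ \ \|p\|\le\nu,\ \ \|q-p\|\le\sqrt\tau\,\nu\}$$

is a trap with $T=16$. Constants in $O(\cdot)$ are independent of $\tau$ and $K$, and $o(\cdot)$ refers to $K\to\infty$. Tildes again denote a trajectory starting at $(c,p,q)\in\mathcal K$.

During the first fifteen steps, the rates are bounded and the factors $r_k$ are bounded away from zero. By (8) and (9), for $k\le15$,

$$\|\tilde p_k\|+\|\tilde q_k\|=O(\nu),\qquad\tilde c_k=c_k+O(\tau^2/\eta_0+\nu^2).$$

Since $\eta_0\nu^2\to0$, we get

$$\tilde t_{15}=\eta_0\tilde c_{15}=a\tau+O(\tau^2)+o(1)\in(\tau/2,\tau).$$

With (18), this shows that $|\tilde s_{16}/\tilde s_0|$ is bounded away from both $0$ and $1$.

Since $\mu\to0$, recursion (11) gives $\tilde\xi_{15}=p+o(\nu)$ and $\tilde D_{15}=\bar D_{15}p+O(\sqrt\tau\nu)+o(\nu)$. The identity $\eta_0\mu\bar D_{15}=-1$ cancels the leading term of $\tilde\xi_{16}$. Hence

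$$\|\tilde p_{16}\|=O(\sqrt\tau\nu)+o(\nu)<\nu.$$

In the last step, $\tilde\gamma_{15}=-\tilde t_{15}+O(\nu^2)$. By (9),

$$|\tilde c_{16}-1|\le(\tau+o(1))\tau/\eta_0<2\tau^2/\eta_0,\qquad\|\tilde q_{16}-\tilde p_{16}\|=O(\tau\nu)<\sqrt\tau\,\nu.$$

Thus $\mathcal K$ is a trap.

It remains to check that LCG selects these rates. In a state $(c,p,q)$, the direction is a descent direction when $c+p\cdot q>0$, and (4) reads

$$\alpha\,(c^2-\mu\|q\|^2)\le2(1-\sigma)(c+p\cdot q). \tag{19}$$

For $k\le14$, descent is clear, and (19) holds exactly for $\alpha$ up to a threshold $2(1-\sigma)/c_k+o(1)$. By (18),

$$\alpha_kc_k\le1.97<2(1-\sigma)<2.01<\alpha_kc_k/\theta.$$

So $\alpha_k$ passes strictly, and every larger trial step fails strictly.

For $k=15$ we have $c+p\cdot q=(\tilde t_{15}+o(1))/\eta_0>0$. At $\alpha=\eta_0$, the left side of (19) is at most $\tilde t_{15}^{\,2}/\eta_0$. Since $\tilde t_{15}\in(\tau/2,\tau)$, the first trial step passes strictly.

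Finally, $\mu R\le R/\eta_0<\nu$ for large $K$. Lemma 4.3 gives convergence and descent, and (4) gives strict decrease of the error. □

### 4.5. Random Initial Weights and Networks

**Proof of Corollary 3.4.** The Gaussian measure of $\mathcal C_R$ tends to $1$ as $R\to\infty$. This proves a.

For b, take the network output $u\varphi(vx)$ with logistic $\varphi$, and let $w^*=(u,v)=(1,1)$. The functions $\varphi(x)$, $x\varphi'(x)$ and $x^2\varphi''(x)$ vanish at $0$ to orders $0$, $1$ and $3$, so they are linearly independent. Choose three inputs on which they remain independent.

For any $\zeta\in\mathbb R$, we can then choose the targets so that the residuals $e_j=\varphi(x^j)-O^j$ satisfy

$$\sum_je_j\varphi(x^j)=0,\qquad\sum_je_jx^j\varphi'(x^j)=0,\qquad\sum_je_j(x^j)^2\varphi''(x^j)=\zeta.$$

Then $\nabla E(w^*)=0$ and $\nabla^2E(w^*)=\Gamma+\operatorname{diag}(0,\zeta)$. Here $\Gamma$ is the positive definite Gram matrix of the first two functions on the samples.

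As $\zeta$ decreases from $0$ to $-\infty$, the larger eigenvalue stays in $[\Gamma_{11},\operatorname{tr}\Gamma]$, while the smaller passes from a positive value to $-\infty$. Their ratio therefore takes every negative value. After a rotation, the Hessian is a positive multiple of any prescribed $A_\mu$.

Both algorithms commute with rotations. They are also unchanged when $E$ is multiplied and $\eta$ is divided by the same positive number. Statement b of Theorems 3.2 and 3.3 now applies. □

## 5. Conclusion

For a $C^2$ error with Hessian bounded by $L$, PRP learning with a constant rate at most $1/(16L)$ almost never converges to a strict saddle. For certain rates below $2/L$, and for Armijo backtracking with factor $0.4$ and certain trial steps, a nondegenerate saddle can attract an open set of weights. On quadratics this set can carry nearly all the probability. Decreasing error and random initialization therefore do not ensure that a limit of PRP learning is a local minimum.

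We have not determined the largest safe constant rate. We have also not settled whether attraction occurs for every backtracking factor, or under accurate Wolfe line searches.
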